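# Online Partition of Lumpable Networks in the Space of the Answer

Claude

*Autonomous unpublished manuscript*

**Abstract**

Writing down a partition of $m$ vertices into $r$ blocks takes about $m\log_2 r$ bits. We ask how much more memory it takes to *learn* the partition from a random walk. For lumpable networks with a spectral gap and bounded transition density, we show that a constant number of extra bits is enough. Our algorithm reads $O(m\log m)$ transitions once, retains $m\log_2 r+O(1)$ bits between transitions, and recovers the partition exactly with any prescribed constant probability below one. The memory is optimal up to an additive constant, and the walk length is optimal up to a constant factor. The algorithm runs in polynomial time, and counting its clock and all temporary storage adds only $O(\log m)$ bits. It learns the labels, erases all but a short fingerprint of them, and then relearns them cheaply. We also prove that exact recovery requires $\Omega(m^2\log m)$ bit-steps of memory *beyond* what the memory knows about the partition. Hence every learner that is as frugal as ours must remain ignorant of a constant fraction of the labels for a constant fraction of its run.

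# 1 Introduction

Many networks can be observed only through the traffic they carry. Trips in a city and clicks on a website are naturally modeled as steps of a random walk, and a basic task is to group the vertices into a few meta-states that explain the walk. Yang, Braverman, Zhao and Wang [14] proposed doing this online. For a lumpable network with $m$ vertices and $r$ meta-states, their method stores $O(mr)$ real numbers in place of an $m\times m$ matrix.

The output is smaller still, since it fits in $m\log_2 r$ bits. In this paper we ask whether the partition can be learned in the space that it will eventually occupy, without lengthening the walk by more than a constant factor.

There is a reason to expect that it cannot. Exact recovery calls for about $\log m$ noisy observations of each vertex. A walk of length $O(m\log m)$ delivers them interleaved, so evidence must be kept on a constant fraction of the vertices at once. As finished labels fill the memory, the room for this evidence disappears. The direct strategy finishes geometrically shrinking batches of vertices in the remaining space, and takes order $m\log^2m$ steps.

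We show that $m\log_2r+O(1)$ bits and $O(m\log m)$ steps nevertheless suffice (Theorem 1). The idea is to learn the labels twice. While the memory is mostly empty, we learn large batches with high confidence, keep only their syndromes under an error-correcting code, and erase the labels. We then relearn the labels in shrinking batches. A constant number of observations per vertex now suffices, because the syndromes correct the errors. Each of the $O(\log m)$ batches therefore costs only $O(m)$ steps.

We complement this with a lower bound on the entropy of the memory conditioned on the true labels (Theorem 2). It shows that the postponement is unavoidable: no such learner can reach a nearly correct partition early and then hold it while removing the last errors.

The closest work on sample complexity is that of Sanders, Proutière and Yun [10], who identify $m\log m$ as the critical walk length for exact recovery in block Markov chains. Their algorithm, like that of [16], stores the transition counts. The closest work on memory is that of Yun, Lelarge and Proutière [15]. They cluster a stochastic block model with $\Theta(m)$ bits when whole columns of the adjacency matrix are streamed, and they ask for the optimal memory in that model. To our knowledge, neither this literature nor that on memory-limited inference [1, 9] has determined the memory needed for sample-optimal partition up to lower-order terms. Section 6 gives further comparisons and the origins of our tools.

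**Notation:** We write $[n]=\{1,\dots,n\}$. Logarithms and entropies are in base 2, and $h$ is the binary entropy function. For a matrix, $\|\cdot\|_2$ is the spectral norm, $\|\cdot\|_{\rm F}$ the Frobenius norm, and $\sigma_r$ the $r$-th largest singular value. For a transition matrix $P=(p_{ij})$ we put $P(i,A)=\sum_{j\in A}p_{ij}$. Asymptotic notation refers to $m\to\infty$ and hides dependence on the constants $r$ and $a$ below. "With high probability" means with probability $1-o(1)$.

# 2 Preliminaries

**Lumpable Networks:** Let $P$ be a transition matrix on $[m]$ with stationary distribution $\mu$, and let $D={\rm diag}(\mu)$. A labeling $z\in[r]^m$ defines blocks $S_k=\{i:z_i=k\}$. Let $\Pi$ be the orthogonal projector onto the vectors that are constant on each block. Fix integers $\tau\ge r\ge2$ and put $a=1/\tau$.

**Definition 1.** *The chain belongs to $\mathcal L(m,r,a)$, with labeling $z$, if*

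1. *$|S_k|\ge am$ for every $k$;*
2. *$DP$ commutes with $\Pi$, and $\sigma_r(DP\Pi)-\|DP(I-\Pi)\|_2\ge a/m$;*
3. *$p_{ij}\le 1/(am)$ and $(P^\tau)_{ij}\ge a/m$ for all $i,j$.*

For reversible chains, condition 2 is the lumpability of [14, Definition 2] with a quantitative gap: the leading $r$ eigenvectors of $DP$ are constant on blocks. We assume neither reversibility nor low rank. Condition 3 is an additional assumption, and it excludes sparse and slowly mixing networks.

Condition 3 gives $a/m\le\mu_i\le1/(am)$. By condition 2, $\mu=DP\mathbf 1$ is constant on blocks, so $D$ and $P$ both commute with $\Pi$. There is therefore an $r\times r$ matrix $Q$ with $P(i,S_k)=Q_{z_i,k}$. We check in Section A.1 that its rows are separated:

$$\|Q_k-Q_l\|_\infty\ge10\varepsilon\quad(k\ne l),\qquad\text{where }\varepsilon:=a^3/5.\tag{1}$$

**The Learning Problem:** We observe a walk $x_0,x_1,\dots,x_T$ and know only $m$, $r$ and $a$. The goal is to output the unordered partition $\{S_1,\dots,S_r\}$. Memory is measured in the usual way for streaming learners [9].

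**Definition 2.** *A learner starts in a fixed state $M_0$. At time $t$ it computes $M_t$ from $M_{t-1}$, the transition $(x_{t-1},x_t)$, the time $t$ and fresh random bits. Its output is a function of $M_T$, where $T$ is deterministic. It uses $\mathsf S$ bits if every $M_t$ is a binary string of length $\mathsf S$.*

The output thus counts against the memory. Our lower bounds allow unlimited computation within an update. For our algorithm we also bound the total workspace.

# 3 Method

We first fix some constants, all depending only on $r$ and $a$.

- $\beta$ is the reciprocal of an integer, with $\beta\le a\varepsilon/2$ and $h(2\beta)+2\beta\lceil\log r\rceil<1/8$. We put $\theta=4^{-1/\beta}$.
- $K$ is an integer with $\max\{2re^{-2K\varepsilon^2},e^{-K/4}\}\le\theta^2/4$. We put $\kappa=r\lceil\log(K+1)\rceil+\lceil\log r\rceil$.
- $g\ge8\kappa$ is a power of two with $(\log g+\lceil\log r\rceil)/g\le\beta/8$.

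## 3.1 Polling Vertices Against a Reference

A set $R\subseteq[m]$ with labels $\varphi:R\to[r]$ is a *$w$-reference* if, for all $i\in[m]$ and $k\in[r]$,

$$P(i,R)\ge\frac1w\qquad\text{and}\qquad\left|\frac{P(i,\varphi^{-1}(k))}{P(i,R)}-Q_{z_i,k}\right|\le\varepsilon .$$

A *poll* of a set $A$ reads the next $(\tau+1)\lceil2Kwm/a\rceil$ transitions. For each $i\in A$, it counts the $\varphi$-labels reached by the first $K$ transitions from $i$ into $R$, or by all of them if there are fewer. Let $\widehat q_i$ be the vector of counts divided by $K$. We call $i$ *faulty* in this poll if $\|\widehat q_i-Q_{z_i}\|_\infty>2\varepsilon$.

Given prototypes $\widehat Q_1,\dots,\widehat Q_r$, the *vote* of $i$ is the index of the prototype nearest to $\widehat q_i$ in $\ell_\infty$. Suppose that

$$\|\widehat Q_k-Q_k\|_\infty\le2\varepsilon\quad\text{for all }k.\tag{2}$$

Then (1) shows that every vertex that is not faulty votes correctly. The counts and the vote occupy $\kappa$ bits per polled vertex.

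## 3.2 Accumulating Votes in a Constant Number of Bits

Ordinary counters for $\Theta(\log m)$ votes would cost $\Theta(\log\log m)$ bits per vertex, which we cannot afford. Instead we keep a score $v_{ik}$, initially zero, for each polled vertex $i$ and label $k$. After the $j$-th poll we set

$$v_{ik}\leftarrow{\rm clip}_{[-j,j]}(v_{ik}\pm2),\tag{3}$$

with the plus sign exactly when $i$ votes for $k$. We store the sign of $v_{ik}$, and we store $j-|v_{ik}|$ in unary. Correct votes push the score outward faster than the boundary moves, so this code is short on average.

## 3.3 Fingerprints

Let $b=8\lceil\log m\rceil$. Cut $[m]$ into consecutive *words* of $b$ vertices, with fewer than $b$ vertices left over at the end. We need a map $f:[r]^b\to\{0,1\}^{b/8}$ that takes different values on any two distinct strings at Hamming distance at most $2\beta b$.

To construct it, write each label with $\lceil\log r\rceil$ bits and multiply by a Toeplitz matrix over $\mathbb F_2$ with $b/8$ rows. A random such matrix annihilates a given nonzero vector with probability $2^{-b/8}$. The number of relevant difference vectors is at most $2^{(h(2\beta)+2\beta\lceil\log r\rceil)b}<2^{b/8}$, so a suitable matrix exists. We use the lexicographically first one and recompute it whenever it is needed.

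A string is determined by its fingerprint together with any string within distance $\beta b$ of it. Both finding the matrix and decoding can be done by exhaustive search, in $O(\log m)$ space and polynomial time.

## 3.4 The Algorithm

---

**Algorithm 1** Learn, Forget, Relearn (with failure parameter $\delta$)

**Stage 1: Build a reference.**

1. Obtain a seed set $U$ of size $u=\Theta(m/\log m)$, with labels $\varphi_0$, from Lemma 2.
2. Poll $U$ against $(U,\varphi_0)$ with $w=2m/u$. Let $\widehat Q_k$ be the coordinatewise lower median of the $\widehat q_i$ with $\varphi_0(i)=k$.
3. Form $R$ by choosing one uniform vertex from each of $\lfloor m/g\rfloor$ consecutive groups of $g$ vertices. Poll $R$ against $(U,\varphi_0)$ and let $\varphi$ be the votes.
4. Keep only $R$, $\varphi$ and $\widehat Q$. All later polls use $w=2g$.

**Stage 2: Learn and forget.** Divide the words into $O(1)$ batches of at most $n_0=\lfloor m/(20r+4\kappa)\rfloor$ vertices. For each batch:

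1. Run $J=\lceil3\log m\rceil$ polls against $(R,\varphi)$, updating the scores by (3).
2. Give each vertex the label with the largest score.
3. Store the fingerprint of each word, then erase the scores and labels.

**Stage 3: Relearn.** Maintain final labels for a prefix of $[m]$, initially empty. Let $n$ be the number of vertices outside it. While $n\ge8\kappa b$:

1. If $n\le\beta m$, erase $(R,\varphi)$ and use the current prefix as the reference from now on.
2. Poll the next $\lfloor n/(4\kappa b)\rfloor$ words once.
3. Decode each word from its votes and fingerprint, append it to the prefix, and erase its fingerprint.

**Stage 4: Finish.** While $n>0$, poll the next $\lceil\sqrt n\rceil$ vertices $J_n=\lceil\log(4n^2/\delta)\rceil$ times against the prefix, and append their plurality votes.

**Output** the final labels.

---

If a variable-length record would exceed the space allotted to it in the analysis, the algorithm gives up. The memory bound therefore holds on every run.

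# 4 Theory

We first control the errors of the polls, then analyze the first two stages, and then state the recovery guarantee and the lower bounds. All proofs are in Appendix A.

## 4.1 Handling the Dependence of the Walk

The faults of different vertices are dependent, because one walk serves them all. The following one-sided bound is all we need.

**Lemma 1** (Joint Faults). *Consider successive polls against the same $w$-reference, and condition on the history before the first of them. Any fixed $n$ pairs (vertex, poll) are all faulty with probability at most $\theta^n$. Consequently, at least $\beta n$ of them are faulty with probability at most $2^{-n}$.*

## 4.2 The Reference and the Scores

A spectral method starts the process. It runs on a sampled subnetwork small enough to be stored.

**Lemma 2** (Seed). *There is a polynomial-time procedure, using $O(m\log m)$ transitions and at most $m/2$ bits of total space, that draws a uniform subset $U$ of size $u=\Theta(m/\log m)$ and labels it. With high probability at most $\beta u$ labels are wrong, up to a permutation of $[r]$.*

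From now on we rename the blocks so that this permutation is the identity.

**Lemma 3** (Reference). *With high probability, Stage 1 produces prototypes satisfying (2) and a $2g$-reference $(R,\varphi)$. Any correctly labeled set that omits at most $\beta m$ vertices is also a $2g$-reference.*

**Lemma 4** (Scores). *Suppose that Stage 1 succeeds. With high probability, the scores in Stage 2 never occupy more than $5rn_0$ bits, and every label computed in Stage 2 is correct.*

## 4.3 Recovery in the Space of the Answer

**Theorem 1** (In-Place Recovery). *There are constants $C=C(r,a)$ and $B=B(r,a,\delta)$ such that the following holds for every fixed $\delta\in(0,1)$ and all sufficiently large $m$. For every chain in $\mathcal L(m,r,a)$ and every initial state, Algorithm 1 recovers the partition exactly with probability at least $1-\delta$, using at most*

$$Cm\log m\ \text{ transitions}\qquad\text{and}\qquad m\log r+B\ \text{ bits}.$$

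*It runs in polynomial time. Its total space, including the clock, the current transition and all temporary storage, is $m\log r+O(\log m)$ bits.*

## 4.4 Lower Bounds

Let $\psi(y|k)=\frac1{2r}+\frac12\mathbb 1\{y=k\}$ for $y,k\in[r]$. For $z\in[r]^m$ define

$$P_z(i,j)=\sum_{y\in[r]}\frac{\psi(y|z_i)\,\psi(y|z_j)}{n_y},\qquad n_y=\sum_{j\in[m]}\psi(y|z_j).\tag{4}$$

This walk draws a noisy copy $y$ of its current label, then moves to $j$ with probability proportional to $\psi(y|z_j)$. The matrix $P_z$ is symmetric and constant on pairs of blocks, with entries in $[1/(2rm),2r/m]$. The matrix $\psi$ has least singular value $1/2$ and $n_y\le m$, so $\sigma_r(P_z)\ge\min_k|S_k|/(4m)$. For a uniform $Z\in[r]^m$ we thus have $P_Z\in\mathcal L(m,r,1/(8r))$ with high probability.

**Theorem 2** (Memory Beyond the Answer). *Let $Z$ be uniform on $[r]^m$ and let $m$ be large. Suppose that a learner reads $T$ transitions of the stationary walk of $P_Z$ and recovers the partition with probability at least $2/3$. Then, for some $c=c(r)>0$:*

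1. *it uses at least $m\log r-\log(2\cdot r!)$ bits, and $T\ge cm\log m$;*
2. *whatever the size of its memory,*

$$\sum_{t=1}^T\big(H(M_t\mid Z)+\log m\big)\ \ge\ c\,m^2\log m.\tag{5}$$

For $a\le1/(8r)$ and $\delta<1/3$, part 1 shows that both bounds in Theorem 1 are optimal. Algorithm 1 also attains (5) up to a constant factor.

Correctly stored labels are essentially free in (5), since they are determined by $Z$ up to a permutation. A memory that is almost filled by them therefore contributes almost nothing to the sum. To make this precise, let $e_t$ be the smallest expected fraction of mislabeled vertices, up to a permutation, among all estimators of $Z$ from $M_t$.

**Corollary 1** (The Answer Must Be Postponed). *For every $C$ there is $c'=c'(r,C)>0$ with the following property for large $m$. If a learner as in Theorem 2 has $T\le Cm\log m$ and uses at most $m\log r+c'm$ bits, then $e_t\ge c'$ for at least $c'm\log m$ values of $t$.*

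**Remark 1.** The obstruction is not the difficulty of getting started. The proofs are unchanged if the learner is also shown the symbol $y$ behind each transition in (4). In that easier problem, plurality voting labels any fixed fraction less than one of the vertices with $O(m)$ transitions and $m\log r$ bits. The learner can obtain a nearly correct partition quickly, but it cannot hold that partition and still finish in time.

# 5 Examples

Our results are theoretical, and we have not optimized the constants or the running time. Two families illustrate Definition 1.

**Block Markov chains.** Take $p_{ij}=Q_{z_i,z_j}/|S_{z_j}|$, where $Q$ is a fixed invertible, irreducible and aperiodic stochastic matrix and the block proportions are bounded below. Then $DP(I-\Pi)=0$, and the chain lies in $\mathcal L(m,r,a)$ for a constant $a$. So does the version without self-loops in [10], where $\|DP(I-\Pi)\|_2=O(m^{-2})$.

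**Dense regular networks.** Take an undirected graph with two equal blocks, in which every vertex has $d_1=\Theta(m)$ neighbors in its own block and $d_2=\Theta(m)$ in the other. Suppose that the adjacency eigenvalues on the orthogonal complement of the block indicators have modulus at most $|d_1-d_2|-\Omega(m)$. Theorem 1 then applies with $m+O(1)$ bits, however the edges are arranged.

# 6 Conclusions and Discussions

The partition of a network in $\mathcal L(m,r,a)$ can be learned from a walk of optimal order in essentially the space needed to state it. We close with comparisons and attributions.

**(1)** The method of [14] stores $O(mr)$ real numbers, and later streaming PCA for Markovian data [6] also keeps a real vector. The counts stored in [10, 16] take order $m\log^2m$ bits at the critical walk length. The $\Theta(m)$ bound of [15] concerns a stream that delivers all the edges of a vertex together. Theorem 1 handles interleaved observations and leaves only an additive constant.

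**(2)** Clustering a small sample and extending the result by voting follows [15]. Decoding from a syndrome and a noisy copy is due to Slepian and Wolf [12] and Wyner [13]. Here the encoder and the decoder are the same learner at different times. The scores (3) are a moving-boundary form of Page's cumulative sums [8], and time-varying tests with constant memory go back to Cover [5].

**(3)** The proof of Theorem 2 uses the streaming information cost of Braverman, Garg and Woodruff [3] and a data-processing inequality of the kind used in [2, 11]. Charging information for the time until the next relevant sample is close to the argument of Brown, Bun and Smith [4]. What we add is the tight $m^2\log m$ bound for exact recovery, and its application to a memory that is large enough to hold the answer.

We leave open the case of sparse networks, and whether an in-place learner can match the best constant in front of $m\log m$.

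# A Proof Details

From any fixed time onward, the walk can be generated by *stacks*. Each vertex $i$ has an independent infinite list of i.i.d. draws from $P(i,\cdot)$, and each departure from $i$ uses the next entry.

## A.1 Proofs of (1) and Lemma 1

*Proof of (1).* Let $v=\mathbf 1_{S_k}/|S_k|-\mathbf 1_{S_l}/|S_l|$, so that $\Pi v=v$ and $\|v\|_2^2\ge4/m$. On the range of $\Pi$, the least singular value of $P=D^{-1}(DP)$ is at least $am\cdot a/m=a^2$. Also $(P\Pi)_{ij}=Q_{z_i,z_j}/|S_{z_j}|$. Using $r\le1/a$, we get

$$\frac{4a^4}m\le\|(P\Pi)^\top v\|_2^2=\sum_{s\in[r]}\frac{(Q_{ks}-Q_{ls})^2}{|S_s|}\le\frac{\|Q_k-Q_l\|_\infty^2}{a^2m}.\qquad\square$$

*Proof of Lemma 1.* Consider one poll and condition on the past. Call $i$ *misled* if the label frequencies of the first $K$ entries of its stack that lie in $R$ are more than $2\varepsilon$ from $Q_{z_i}$ in $\ell_\infty$. These events are independent over $i$. By Hoeffding's inequality, each has probability at most $2re^{-2K\varepsilon^2}\le\theta^2/4$.

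Call $i$ *starved* if the poll contains fewer than $K$ transitions from $i$ into $R$. Fix a set $F'$ and divide the poll into stretches of $\tau+1$ steps. Given the history before a stretch, its last transition goes from $F'$ into $R$ with probability at least $a|F'|/(mw)$. The number of such transitions therefore dominates a binomial variable with mean at least $2K|F'|$. By Chernoff's bound, all of $F'$ is starved with probability at most $e^{-K|F'|/4}\le(\theta^2/4)^{|F'|}$.

A set $F$ of faulty vertices splits into a misled part and a starved part, one of which has size at least $|F|/2$. A union bound over the splits shows that all of $F$ is faulty with probability at most $2^{|F|}(\theta^2/4)^{|F|/2}=\theta^{|F|}$. Successive conditioning extends this to several polls. The last claim follows from $2^n\theta^{\beta n}=2^{-n}$. $\square$

## A.2 Proof of Lemma 2

We use the following result.

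**Fact** ([7, Theorem 2.1 and Remark 2.2]). *Let $A$ be the adjacency matrix of a graph on $n$ vertices with independent edges, and let $d_*$ be $n$ times the largest edge probability. Obtain $A'$ by deleting all edges at vertices of degree above $2d_*$. With high probability, $\|A'-\mathbb EA\|_2\le C_0\sqrt{d_*}$, where $C_0$ is absolute.*

Below, $u=\Theta(m/\log m)$, with the constant chosen last.

**Step 1: Sampling preserves the gap.** Let $G=m^2DP$, whose entries lie in $[0,a^{-2}]$. Let $U,U'$ be independent uniform $u$-subsets of $[m]$. Define the normalized submatrices

$$Y=G_{U,[m]}/\sqrt{um},\qquad X=G_{U,U'}/u.$$

Each entry of $Y^\top Y$ is a sample average over $U$. Given $U$, each entry of $XX^\top$ is a sample average over $U'$. Summing their variances gives

$$\mathbb E\|Y^\top Y-G^\top G/m^2\|_{\rm F}^2\le a^{-8}/u,\qquad\mathbb E\|XX^\top-YY^\top\|_{\rm F}^2\le a^{-8}/u.$$

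With high probability both differences are $o(1)$, and $|U\cap S_k|\ge au/2$ for all $k$. Condition on these events.

Put $Y_1=Y\Pi$, $Y_2=Y(I-\Pi)$ and $\lambda=\|G(I-\Pi)\|_2/m$. Since $G^\top G$ commutes with $\Pi$,

$$\sigma_r(Y_1)\ge\lambda+a-o(1),\qquad\|Y_2\|_2\le\lambda+o(1),\qquad\|Y_1^\top Y_2\|_2=o(1).$$

Because $G\Pi=\Pi G$, the columns of $Y_1$ are constant on each $U\cap S_k$. As $Y_1$ has rank $r$, they span all such vectors. Let $\Pi_U$ be the projector onto this span. Then $\|\Pi_UY_2\|_2\le\|Y_1^\top Y_2\|_2/\sigma_r(Y_1)=o(1)$. Hence $XX^\top$ is within $o(1)$, in spectral norm, of

$$\Gamma=Y_1Y_1^\top+(I-\Pi_U)Y_2Y_2^\top(I-\Pi_U).$$

The projector onto the top $r$ eigenvectors of $\Gamma$ is $\Pi_U$, and the gap after them is at least $a^2-o(1)$.

**Step 2: Estimating $\mu$ on $U$.** Fix a small constant $\zeta\in(0,1)$. By condition 3, $P^{k\tau}(i,\cdot)$ is within $(1-a)^k$ of $\mu$ in total variation. For a large constant $k$, it follows that

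$$|(P^{k\tau+1})_{ij}-\mu_j|\le(1-a)^k/(am)\le\zeta/(2m).$$

As in [14], we downsample: we count visits to each vertex of $U$ at every $(k\tau+1)$-th step. Each count lies stochastically between two binomial variables. After $O(m\log m)$ steps, Chernoff's bound gives estimates with $|\widehat\mu_i-\mu_i|\le\zeta/m$ for all $i\in U$, with high probability. Condition on these estimates.

**Step 3: A sparse matrix with independent entries.** Fix a large integer $d$. For $i\in U$, draw independent Poisson variables $L_i$ with means $dm^2\widehat\mu_i/u=O(\log m)$. For $j\in U'$, put $A_{ij}=1$ if one of the next $L_i$ departures from $i$ goes to $j$, and $A_{ij}=0$ otherwise.

With high probability $\max_iL_i=O(\log m)$. The number of departures from $i$ in $n$ stretches of $\tau+1$ steps dominates ${\rm Bin}(n,a/m)$. So with high probability $A$ is fully observed within $O(m\log m)$ steps.

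By the stack construction and Poisson splitting, the entries of $A$ are independent, with

$$\mathbb EA_{ij}=1-\exp(-dm^2\widehat\mu_ip_{ij}/u).$$

Since $|m^2\widehat\mu_ip_{ij}-G_{ij}|\le\zeta/a$, we have $\|\mathbb EA/d-X\|_2\le\zeta/a+o(1)$. Put $d_*=4d/a^2$. Every $\mathbb EA_{ij}$ is at most $d_*/(2u+2)$, and with high probability $A$ has at most $d_*u$ ones. We store them as a list.

Obtain $A'$ by zeroing the rows and columns with more than $2d_*$ ones. Apply the Fact to the bipartite graph of $A$, augmented by two dummy vertices joined with probability $d_*/(2u+2)$. It gives $\|A'-\mathbb EA\|_2\le C_0\sqrt{d_*}$ with high probability. Therefore

$$\|A'A'^\top/d^2-\Gamma\|_2=O(\zeta+d^{-1/2})+o(1).$$

Let $\eta=\sqrt\beta/3$. By the Weyl and Davis–Kahan inequalities, we can fix $\zeta$ and $d$, depending only on $r$ and $a$, with two consequences. First, $A'A'^\top/d^2$ has a gap of at least $a^2/2$ after its $r$-th eigenvalue. Second, its top-$r$ projector $\widetilde\Pi$ satisfies $\|\widetilde\Pi-\Pi_U\|_{\rm F}\le\eta/2$.

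**Step 4: Computing the projector in small space.** The matrix $\widetilde\Gamma=A'A'^\top/(4d_*^2)$ has spectrum in $[0,1]$, with a gap of at least $\gamma=a^6/128$ after its $r$-th eigenvalue. Let $L=\lceil32\gamma^{-2}\log m\rceil$ and

$$F_\xi(x)=\sum_{k\ge\xi L}\binom Lkx^k(1-x)^{L-k}.$$

This polynomial is nondecreasing from $[0,1]$ to $[0,1]$. By Hoeffding's inequality, it is within $m^{-4}$ of $\mathbb 1\{x>\xi\}$ whenever $|x-\xi|\ge\gamma/4$.

Try the multiples $\xi\in[0,1]$ of $\gamma/4$ until $F=F_\xi(\widetilde\Gamma)$ satisfies

$${\rm tr}(F-F^2)\le1/m\qquad\text{and}\qquad|{\rm tr}F-r|\le1/2.$$

A multiple near the middle of the gap passes this test. For any $\xi$ that passes, rounding the eigenvalues of $F$ to $\{0,1\}$ changes them by at most $2/m$ in total and leaves exactly $r$ ones. By monotonicity the rounded matrix is $\widetilde\Pi$. Thus $\|F-\Pi_U\|_{\rm F}\le\eta$ for large $m$.

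The coefficients of $F_\xi$ are integers of magnitude at most $3^L$, and $A'$ has bounded row and column sums. After clearing the denominator $(4d_*^2)^L$, Horner's rule computes any column of $F$ exactly, using $O(u)$ integers of $O(\log m)$ bits each. We recompute columns on demand and never store $F$.

**Step 5: Clustering.** Let $F_i$ and $y_i$ be the $i$-th columns of $F$ and $\Pi_U$. The $y_i$ take one value per block, and distinct values are at distance at least $2/\sqrt u$. Try all $r$-tuples of columns of $F$ as centers $c_1,\dots,c_r$, assigning each $i$ to a nearest center $\varphi_0(i)$. Keep the tuple minimizing $\sum_i\|F_i-c_{\varphi_0(i)}\|_2^2$.

Choosing in each block the column nearest to that block's value gives cost at most $4\eta^2$. The triangle inequality therefore yields

$$\sum_i\|c_{\varphi_0(i)}-y_i\|_2^2\le9\eta^2=\beta.$$

All but at most $\beta u$ indices thus satisfy $\|c_{\varphi_0(i)}-y_i\|_2<1/\sqrt u$. Every block contains such an index, since $\beta<a/2$. Each of the $r$ disjoint open balls of radius $1/\sqrt u$ around the block values then contains exactly one center. So these indices are labeled correctly up to one permutation.

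**Resources.** Every step takes polynomial time and at most $C_1u\log m$ bits, where $C_1$ depends only on $r$ and $a$. Take $u=\lfloor m/(2C_1\log m)\rfloor$. Each uniform or Poisson variable can be drawn from fair bits in $O(\log m)$ space, to within total variation $m^{-2}$; for a Poisson variable, use a binomial with $m^3$ trials. These approximations change the success probability by $o(1)$. $\square$

## A.3 Proof of Lemma 3

The numbers $mp_{ij}$ lie in $[0,1/a]$. Apply Hoeffding's inequality, for sampling without replacement when $V=U$ and for independent summands when $V=R$. With a union bound, it shows that with high probability

$$\max_{i,k}\left|\frac m{|V|}P(i,V\cap S_k)-Q_{z_i,k}\right|=o(1).$$

If at most $\beta|V|$ labels on such a set are wrong, they carry mass at most $\beta|V|/(am)$ from any $i$. The error in the definition of a reference is then at most $\beta/a+o(1)\le\varepsilon$. By Lemma 2, $(U,\varphi_0)$ is therefore a $(2m/u)$-reference with high probability.

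By Lemma 1, fewer than $\beta u$ vertices are faulty in the poll of $U$, with high probability. The set $\varphi_0^{-1}(k)$ then contains at most $2\beta u$ vertices that are faulty or mislabeled, and at least $au/2-2\beta u>2\beta u$ others. The medians thus satisfy (2). By Lemma 1 again, with high probability fewer than $\beta|R|$ of the votes on $R$ are wrong. Hence $(R,\varphi)$ is a $2g$-reference.

Finally, a set omitting at most $\beta m$ vertices has mass at least $1-\beta/a\ge1/2$ under every $P(i,\cdot)$. Conditioning on this set changes $P(i,\cdot)$ by at most $\beta/a\le\varepsilon$ in total variation, which proves the last claim. $\square$

## A.4 Proof of Lemma 4

Fix a batch, and let $E_{ij}$ indicate that $i$ is faulty in poll $j$. Define

$$\Delta_i(0)=0,\qquad\Delta_i(j)=\max\{\Delta_i(j-1)+4E_{ij}-1,\ 0\}.$$

Let $s_{ik}=1$ if $k=z_i$, and $s_{ik}=-1$ otherwise. Consider the deficit $j-s_{ik}v_{ik}$ after poll $j$. A correct vote lowers it by one, stopping at zero, and any vote raises it by at most three. By induction,

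$$j-|v_{ik}|\le j-s_{ik}v_{ik}\le\Delta_i(j).\tag{6}$$

Unrolling the recursion gives $\Delta_i(j)=\max_{0\le\ell\le j}\big(4\sum_{j-\ell<t\le j}E_{it}-\ell\big)$. For any set $\mathcal F$ of pairs, expanding the product and applying Lemma 1 gives

$$\mathbb E\prod_{(i,t)\in\mathcal F}16^{E_{it}}=\mathbb E\prod_{(i,t)\in\mathcal F}(1+15E_{it})\le(1+15\theta)^{|\mathcal F|}\le(3/2)^{|\mathcal F|}.$$

Bound each maximum by a sum. For any subset $A$ of the batch we obtain

$$\mathbb E\,2^{\sum_{i\in A}\Delta_i(j)}\le\sum_{(\ell_i)_{i\in A}}\ \prod_{i\in A}(3/4)^{\ell_i}\le4^{|A|}.$$

Taking $A$ to be the whole batch shows that $\sum_i\Delta_i(j)\le3n_0$ except with probability $2^{-n_0}$. A score occupies $2+j-|v_{ik}|$ bits, so by (6) all scores together occupy at most $5rn_0$ bits.

Taking $A=\{i\}$ shows that $\Delta_i(J)<J$ except with probability $4m^{-3}$. In that case (6) makes $v_{i,z_i}$ positive and every other score of $i$ negative. A union bound over batches, polls and vertices completes the proof. $\square$

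## A.5 Proof of Theorem 1

**Correctness.** By Lemmas 3 and 4, with high probability Stage 1 succeeds and every stored fingerprint is correct. As long as the prefix is correct, Lemma 3 shows that every later poll uses a valid reference.

In Stage 3, a word is decoded correctly unless at least $\beta b$ of its vertices are faulty. By Lemma 1 this has probability at most $2^{-b}\le m^{-8}$. So the first error occurs in Stage 3 with probability $o(1)$.

In Stage 4, a wrong plurality requires at least $J_n/2\ge\beta J_n$ faults. This has probability at most $2^{-J_n}\le\delta/(4n^2)$. The $j$-th vertex from the end is processed with $n\ge j$, so these probabilities sum to at most $\sum_j\delta/(4j^2)<\delta/2$. The total failure probability is at most $\delta$ for large $m$.

**Transitions.** Stage 1 consists of the seed procedure and two polls with $w=O(\log m)$, so it takes $O(m\log m)$ transitions. Every later poll takes $O(m)$. Stage 2 has $O(\log m)$ polls. Each round of Stage 3 resolves at least $n/(8\kappa)$ vertices, so this stage also has $O(\log m)$ polls.

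Stage 4 begins with $n=O(\log m)$, and each round reduces $\sqrt n$ by at least $1/2$. It therefore has $O\big(\sqrt{\log m}\,(\log\log m+\log(1/\delta))\big)=o(\log m)$ polls.

**Memory.** The prototypes take $O(1)$ bits. Storing an offset and a label for each group puts $(R,\varphi)$ in at most $\beta m/8$ bits. Stage 1 uses at most $m/2+\beta m/8+\kappa m/g+o(m)<m$ bits. Stage 2 uses at most $(5r+\kappa)n_0+m/8+\beta m/8+O(1)<m$ bits.

We store the prefix as a single base-$r$ integer, written in binary. Consider a round of Stage 3 that starts with $n$ unresolved vertices and resolves $n'\le n/(4\kappa)$ of them. The remaining fingerprints take at most $n/8$ bits, and the poll takes at most $n/4$. If $(R,\varphi)$ is still present then $n>\beta m$, so it takes at most $n/8$. Since $(n-n')\log r\ge3n/4$, the total is at most

$$(m-n+n')\log r+n/2+O(1)\le m\log r+O(1).$$

In Stage 4 the total is at most

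$$m\log r-n\log r+\lceil\sqrt n\rceil\big(\log r+\kappa+r\lceil\log(J_n+1)\rceil\big)+O(1).$$

The excess over $m\log r$ is bounded uniformly in $n$ by a constant $B(r,a,\delta)$. The schedule of stages, batches and polls is deterministic and can be recomputed from $t$ in logarithmic space, so no pointers are retained.

**Total workspace.** It remains to access the prefix without copying it. During an update, represent the labels on the two sides of a movable head by two base-$r$ integers, with their least significant digits next to the head. For $\ell$ labels, their total length is at most $\ell\log r+2$ bits. Moving the head requires one division and one multiply-and-add by the constant $r$. Schoolbook arithmetic does both in place with $O(\log m)$ additional bits. Records are kept contiguous and shifted when their lengths change.

All other operations after Stage 1 concern a single word or a constant number of counters. They take $O(\log m)$ temporary bits and polynomial time. $\square$

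## A.6 Proof of Theorem 2

We first study independent *trials*. Under a labeling $z$, trial $s$ consists of a uniform index $I_s\in[m]$ and a pair $O_s=(Y_s,Y_s')$ of independent draws from $\psi(\cdot|z_{I_s})$. Let $z^i$ be $z$ with its $i$-th coordinate increased by one modulo $r$, and put $\Lambda=(r+1)^2$.

**Lemma 5.** *Fix $z$. Let $W_0,\dots,W_N$ be the states of any randomized streaming procedure reading $N$ trials, with $W_0$ fixed. Let $\rho_z$ be the law of $W_N$ under $z$, and let $H_z$ denote entropy under $z$. Then*

$$\sum_{i=1}^m{\rm KL}(\rho_z\|\rho_{z^i})\le\Lambda^3\min\Big\{2N\log r,\ \ H_z(W_N)+\frac1m\sum_{t<N}H_z(W_t)\Big\}.$$

*Proof.* Let $\nu,\nu'$ be laws of an observation $O$ whose likelihood ratio lies in $[\Lambda^{-1},\Lambda]$. Pass $O$ through any channel to obtain $W$, with resulting laws $\nu_W,\nu'_W$. We claim that

$${\rm KL}(\nu_W\|\nu'_W)\le\Lambda^3\,{\rm I}_\nu(O;W).\tag{7}$$

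Indeed, the likelihood ratio of $W$ is $\ell=\mathbb E_\nu[(\nu'/\nu)(O)\mid W]$, which is at least $\Lambda^{-1}$ and has mean one. In nats, the divergence is $\mathbb E[\ell-1-\ln\ell]\le\Lambda\,\mathbb E(\ell-1)^2$. Moreover, $|\ell-1|$ is at most $\Lambda$ times the total variation distance between $\nu$ and the law of $O$ given $W$. Pinsker's inequality now gives (7).

Condition on the whole index sequence. Its law does not depend on the labeling, so by convexity it suffices to bound the average of the conditional divergences. With the indices fixed, define under $z$

$$\mathcal I(s,t)={\rm I}(O_s;W_t\mid W_{s-1}),\qquad s\le t.$$

This is a function of $I_1,\dots,I_t$ only. By the Markov property,

$$H(W_t\mid W_{s-1},O_s)\ge H(W_t\mid W_{s-1},O_s,W_s)=H(W_t\mid W_s).$$

Hence $\mathcal I(s,t)\le H(W_t|W_{s-1})-H(W_t|W_s)$. Summing over $s$ and averaging over the indices gives

$$\mathbb E\sum_{s\le t}\mathcal I(s,t)\le H_z(W_t).\tag{8}$$

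Let $s^+$ be the next trial after $s$ with the same index, or $N+1$ if there is none. Fix $i$, and consider the states just before the trials with index $i$, followed by $W_N$. Under both $z$ and $z^i$ they form a Markov chain, with the same initial law. In the step from $W_{s-1}$ to $W_{s^+-1}$, only the law of $O_s$ differs between the two labelings, and its likelihood ratio lies in $[\Lambda^{-1},\Lambda]$. Apply data processing, the chain rule and (7), and then sum over $i$:

$$\sum_i{\rm KL}(\rho_z\|\rho_{z^i})\le\Lambda^3\,\mathbb E\sum_{s=1}^N\mathcal I(s,s^+-1).$$

The first bound follows from $\mathcal I\le2\log r$. For the second, note that

$$\mathcal I(s,s^+-1)\le\mathcal I(s,N)+\sum_{t=s}^{N-1}\mathbb 1\{I_{t+1}=I_s\}\,\mathcal I(s,t).$$

Given $I_1,\dots,I_t$, the indicator has mean $1/m$. Taking expectations and using (8) finishes the proof. $\square$

*Proof of Theorem 2.* Write $\pi(z)$ for the partition defined by $z$. Each partition comes from at most $r!$ labelings. A learner with $\mathsf S$ bits therefore succeeds with probability at most $2^{\mathsf S}r!/r^m$, which proves the memory bound.

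**Simulating the walk.** A simulator holds a vertex and a symbol $(v,y)$, initialized to $(I_1,Y_1')$. It accepts a later trial $s$ if $Y_s=y$. It then feeds $(v,I_s)$ to the learner and sets $(v,y)\leftarrow(I_s,Y'_s)$. Given the past, a trial is accepted with probability $n_y/m\ge1/(2r)$, and the accepted index equals $j$ with probability $\psi(y|z_j)/n_y$. The learner thus sees exactly the stationary walk (4).

Fix $z$ and let $N=20rT+1$. While it is running, the simulator's state is $(t,v,y,M_t)$, where $t<T$ is the number of transitions fed so far. On feeding the last transition, it replaces its state by one bit, indicating whether the learner outputs $\pi(z)$. If it has not finished by trial $N$, its final state is the bit $0$. By Markov's inequality, this timeout has probability at most $1/10$.

**The divergences are large.** Run this simulator, built for $z$, under both $z$ and $z^i$. Averaged over uniform $z$, its probability of ending in $1$ under $z$ is at least $2/3-1/10>1/2$.

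Under $z^i$, that probability is at most $\mathbb P_{z^i}(\text{output}=\pi(z))$. Substitute $z'=z^i$. For fixed $z'$, the $m$ corresponding labelings $z$ are distinct, so any one output equals $\pi(z)$ for at most $r!$ of them. The average of this probability over $z$ and $i$ is therefore at most $r!/m$.

The divergence of ${\rm Bernoulli}(x)$ from ${\rm Bernoulli}(x')$ is at least $x\log(1/x')-1$. By joint convexity,

$$\mathbb E_z\sum_i{\rm KL}(\rho_z\|\rho_{z^i})\ge m\Big(\tfrac12\log\frac m{r!}-1\Big).\tag{9}$$

The first bound of Lemma 5 now gives $T=\Omega(m\log m)$.

**The simulator's entropy is controlled by the learner's.** Put $\ell_t(x)=-\log\mathbb P_z(M_t=x)$, and let $t(s)$ be the number of transitions fed after trial $s$. The part of the state other than $M_t$ takes at most $Tmr+2$ values. By Gibbs' inequality, for $s<N$,

$$H_z(W_s)\le\log(Tmr+2)+\mathbb E\big[\mathbb 1\{t(s)<T\}\,\ell_{t(s)}(M_{t(s)})\big].$$

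Given the history at the moment $M_t$ is formed, the expected number of trials $s$ with $t(s)=t$ is at most $2r$. Hence

$$\sum_{s<N}H_z(W_s)\le N\log(Tmr+2)+2r\sum_{t<T}H_z(M_t).$$

Also $H_z(W_N)\le1$. Average over $z$ and combine Lemma 5 with (9):

$$N\log(Tmr+2)+2r\sum_{t<T}H(M_t\mid Z)=\Omega(m^2\log m).$$

If $T\le m^2$, the first term is $O(T\log m)$ and (5) follows. If $T>m^2$, then (5) is immediate. $\square$

## A.7 Proof of Corollary 1

Put $\chi(e)=h(e)+e\log r$. Given an estimate of $Z$, we can specify $Z$ by the best permutation, the positions of the errors, and the labels at those positions. Subadditivity of entropy and concavity of $h$ give $H(Z|M_t)\le\log r!+m\chi(e_t)$. Since $H(Z)=m\log r$,

$$H(M_t\mid Z)=H(M_t)-H(Z)+H(Z\mid M_t)\le c'm+\log r!+m\chi(e_t).$$

Take $c'\le c/(4C)$. For large $m$, (5) then yields $\sum_t\chi(e_t)\ge(c/2)\,m\log m$. Decrease $c'$ so that $\chi\le c/(4C)$ on $[0,c']$. The times with $e_t<c'$ contribute at most $(c/4)\,m\log m$ to the sum, and every other time contributes at most $1+\log r$. There are therefore at least $cm\log m/(4+4\log r)$ times with $e_t\ge c'$. Decreasing $c'$ once more if necessary completes the proof. $\square$
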